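# A doubly logarithmic rounding procedure for semidefinite optimization with bounded degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohammad-Nezhad and Terlaky round a central solution of a semidefinite optimization problem to a complementary pair with the ranks of the optimal partition. Their theorem needs a complementarity gap below a threshold governed by a Hölderian error bound, and their infeasibility bound is in general a fractional power of the gap. Assuming, as they do, linearly independent constraints and the interior point condition, we give a procedure that starts from an arbitrary central solution. For every tolerance $\epsilon$ below an instance-dependent level, it returns a positive semidefinite complementary pair with those ranks, within distance $\epsilon$ of a maximally complementary optimal solution. For matrices of order $n$ and initial barrier parameter $\mu_0$, it solves
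$$n^{O(q+1)}\Big(\log\kappa+\log\log\frac{4+\mu_0}{\epsilon}\Big)$$
least squares problems, where $q$ counts degenerate directions and $\kappa$ is a condition number. We can take $q=r(r+1)$ if strict complementarity fails by rank $r$, or $q=k$ if primal and dual nondegeneracy fail in $k$ dimensions. In neither case does $\kappa$ involve the error bound. For fixed $q$, the cost in the real number model is polynomial in $n$ and in the two logarithmic terms.

## 1 Introduction

In linear optimization (LO), an interior point method (IPM) can be stopped as soon as its iterate reveals which variables are positive on the optimal set. A projection then gives an exact strictly complementary solution, see Ye [24]. Illés, Peng, Roos, and Terlaky [11] obtained the corresponding result for linear complementarity problems. Vavasis and Ye [23], and later Allamigeon et al. [2], showed for LO that suitable least squares steps also cross long stretches of the central path at once.

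For semidefinite optimization (SDO), the optimal partition consists of three subspaces $\mathcal B,\mathcal T,\mathcal N$, and strict complementarity holds exactly when $n_{\mathcal T}:=\dim\mathcal T=0$. Mohammad-Nezhad and Terlaky [16, 17] identified this partition approximately and rounded a central solution to a complementary pair with the correct ranks. Their result rests on Sturm's error bound [22], with constant $c$ and exponent $\gamma$, and on a condition number $\sigma$. A short-step IPM needs on the order of $\sqrt n\,\gamma^{-1}\log(c/\sigma)$ iterations to reach their threshold. A guaranteed infeasibility of $\epsilon$ costs a further term proportional to $\gamma^{-1}\log(1/\epsilon)$. These counts can be exponential in the input size even when $n_{\mathcal T}=1$, see Example 1.

Faster convergence is known locally, under strict complementarity [13] or under nondegeneracy [6]. Mohammad-Nezhad, Sampourmahani, and Terlaky [15] recently proved a doubly logarithmic iteration bound without strict complementarity. It assumes a regularity condition on the predictor and applies once the gap is below an instance-dependent level. The refinement scheme of [14] has doubly logarithmically many outer iterations, but their cost may grow, and its authors ask for a doubly logarithmic total cost. Real algebraic methods treat degenerate instances [3, 12, 20, 21], but their general bounds are exponential when both the matrix order and the number of constraints grow.

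Here we remove the threshold on the gap from the theorem of [17], and we replace its infeasibility bound by a prescribed distance $\epsilon$ to a maximally complementary optimal solution. The assumptions on the problem are unchanged, and the tolerance must satisfy $\epsilon\le\min\{\sigma/(8n),1/(4c)\}$. From a central solution that meets the threshold of [17], with $n\ge4$, the procedure solves
$$n^{O(n_{\mathcal T}^2+1)}\log\log(4/\epsilon)$$
least squares problems, with absolute implied constants. An arbitrary central solution adds a term logarithmic in $1/\sigma$ and in the norm of that solution. A second bound allows any $n_{\mathcal T}$ and depends instead on the number of degenerate directions at an optimal solution. Both follow from Theorem 2.

The main new ingredient is that the central path stays within a controlled factor of a rational family of low degree with only $q$ parameters besides $\mu$. Several other ideas come from earlier work. Updates by matrix exponentials appear in Permenter [19], and the ramification of the central path is studied in [4]. Our block estimates extend those of Luo, Sturm, and Zhang [13]. Central paths whose $\mathcal T$-blocks are $O(\sqrt\mu)$ were analyzed in [8]. Bounding a process through an auxiliary algebraic curve is an idea of D'Acunto and Kurdyka [9].

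Section 2 fixes the notation and defines $q$ and $\kappa$. Section 3 develops the procedure and proves the main theorem. Section 4 treats starting points in a wide neighborhood of the central path, and Section 5 concludes.

## 2 Preliminaries

Let $\mathbb S^n$, $n\ge2$, be the space of symmetric matrices with the trace inner product, and let $\mathcal AX:=(\langle A^i,X\rangle)_{i=1}^m$. We consider
$$(P)\quad\min\{\langle C,X\rangle\mid\mathcal AX=b,\ X\succeq0\},\qquad(D)\quad\max\{b^Ty\mid\mathcal A^*y+S=C,\ S\succeq0\}.$$
**Throughout, the $A^i$ are linearly independent, and some feasible $(X,y,S)$ has $X,S\succ0$.** For each $\mu>0$ there is then a unique central solution $(X(\mu),y(\mu),S(\mu))$, that is, a feasible solution with $XS=\mu I$. Put $\mathcal L:=\ker\mathcal A$. Any two feasible solutions satisfy
$$\langle X,S'\rangle+\langle X',S\rangle=\langle X,S\rangle+\langle X',S'\rangle.\tag{1}$$

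We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\lambda_{[i]}$ for the $i$th largest eigenvalue. Positive definite matrices $X,X'$ are *$K$-close* if $K^{-1}X\preceq X'\preceq KX$. All constants in $O(\cdot)$ are absolute. An *operation* is an exact arithmetic operation, comparison, or square root on real numbers, and the constant $e$ is available.

An optimal solution $(X^*,y^*,S^*)$ is maximally complementary if both $X^*$ and $S^*$ have maximal rank. Their ranges are then $\mathcal B$ and $\mathcal N$, and $\mathcal T:=(\mathcal B+\mathcal N)^\perp$. The dimensions are denoted by $n_{\mathcal B},n_{\mathcal N},n_{\mathcal T}$. The condition number of [16, 17] is
$$\sigma:=\min\Big\{\max_{X^*}\lambda_{[n_{\mathcal B}]}(X^*),\ \max_{S^*}\lambda_{[n_{\mathcal N}]}(S^*)\Big\}>0,$$
where the maxima run over optimal solutions and a term of dimension zero is omitted.

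The feasible solutions with $\langle X,S\rangle\le1$ form a compact set. By Theorem 3.3 in [22], there are $c\ge1$ and $2^{-n}\le\gamma\le1$ such that each of them admits an optimal solution with
$$\max\{\|X-X^*\|,\|y-y^*\|,\|S-S^*\|\}\le c\langle X,S\rangle^\gamma.\tag{2}$$

**Theorem 1** (Lemmas 1 and 2 and Theorem 4 in [17])**.** *Suppose that*
$$\mu<\min\Big\{\frac1n\Big(\frac{\sigma}{cn^{3/2}}\Big)^{1/\gamma},\ \frac{\sigma^2}{n^2},\ \frac1n\Big\}\tag{3}$$
*and $\mu\le\tilde\mu$, where $\tilde\mu$ is a further threshold that also depends on $\mathcal A$. Then two least squares problems turn the central solution into $(\tilde X,\tilde y,\tilde S)$ with $\tilde X,\tilde S\succeq0$, $\tilde X\tilde S=0$, and ranks $n_{\mathcal B},n_{\mathcal N}$. The infeasibility is at most a data-dependent multiple of $\max\{n\mu/\sigma,\ c(n\mu)^\gamma\}$.*

For invertible $g$ and $\mu>0$, the substitution $(X,S)\mapsto(g^{-1}Xg^{-T},\mu^{-1}g^TSg)$ gives the *$(g,\mu)$-rescaled problem*. It preserves optimality and centrality, and it divides the barrier parameter by $\mu$.

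The *proximity* of a strictly feasible solution at $\mu$ is $\|\mu^{-1}X^{1/2}SX^{1/2}-I\|$, which is invariant under rescaling. The solution is *$\mu$-centered* if its proximity is at most $1/4$. The next lemma collects standard facts.

**Lemma 1.** *Let $(X^*,y^*,S^*)$ be optimal.*

*(a) If $\mu\le\mu_0$, then $X(\mu)\preceq2nX(\mu_0)$ and $X^*\preceq nX(\mu)$. The same holds for $S$.*

*(b) If $(X,y,S)$ is $\mu$-centered, then $X$ is $3n$-close to $X(\mu)$. Moreover, $\langle X,S\rangle\le2n\mu$, $X^*\preceq2nX$, and $S^*\preceq2nS$.*

*(c) One orthogonal projection, called a Newton step, turns a solution of proximity at most $1/2$ at $\mu$ into a $\mu$-centered one.*

*Proof.* Note that $\langle X',Y^{-1}\rangle\le a$ implies $X'\preceq aY$ for $X'\succeq0$ and $Y\succ0$. With $S(\mu)=\mu X(\mu)^{-1}$, part (a) follows from (1). So does (b), since $\frac34\mu X^{-1}\preceq S\preceq\frac54\mu X^{-1}$.

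For (c), rescale so that $X=I$ and $\mu=1$, and let $\Delta$ be the projection of $I-S$ onto $\mathcal L$. Then $(I+\Delta,I-\Delta)$ is strictly feasible, with proximity $\|\Delta^2\|\le1/4$. □

A $\mu$-centered solution has proximity at most $\frac65\cdot\frac14+\frac15=\frac12$ at $\mu/(1+\frac1{5\sqrt n})$. This reduction of $\mu$, followed by a Newton step, is a *short step*. It increases $\log(1/\mu)$ by at least $1/(6\sqrt n)$.

We now define the parameters of our bound. For an orthogonal matrix $Q=[Q_1,Q_2,Q_3]$, whose blocks may be empty, write $M_{ij}:=Q_i^TMQ_j$.

**Definition 1.** Let $q\ge0$ be an integer and $\kappa\ge2$. The pair $(q,\kappa)$ is *admissible at $\mu_0$* if, possibly after rescaling, there are an optimal solution, an orthogonal matrix $Q$, and an affine space $\mathcal K$ of pairs of symmetric matrices with $\dim\mathcal K\le q$, such that
$$\|X(\mu_0)\|_2,\|S(\mu_0)\|_2\le\kappa,\qquad\kappa X^*\succeq Q_1Q_1^T,\qquad\kappa S^*\succeq Q_3Q_3^T,\tag{4}$$
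$$\operatorname{dist}\big((X_{22}(\mu),S_{22}(\mu)),\mathcal K\big)\le\kappa\sqrt\mu\qquad(0<\mu\le\mu_0).\tag{5}$$

Admissible pairs can be read off from a single optimal solution. Let $R:=\max\{2,\|X(\mu_0)\|_2,\|S(\mu_0)\|_2\}$, and define
$$\mathcal J(\Delta X,\Delta S):=(\Delta X\,S^*,\ X^*\Delta S),\qquad(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp.$$
The map $\mathcal J$ is injective exactly when the optimal solution is primal and dual nondegenerate in the sense of [1].

**Lemma 2.** *Let $(X^*,y^*,S^*)$ be optimal and $\chi\ge1$.*

*(a) If $X^*+S^*$ has at most $r$ eigenvalues below $1/\chi$, then $(r(r+1),R\chi)$ is admissible.*

*(b) If $\mathcal J$ has at most $k$ singular values below $1/\chi$, then $(k,2n^{3/2}R\chi)$ is admissible.*

*(c) If $n\mu_0\le1$ and $c(n\mu_0)^\gamma\le\sigma/(2n)$, then $(n_{\mathcal T}(n_{\mathcal T}+1),2)$ is admissible.*

*Proof.* (a) Let $Q_1$ and $Q_3$ consist of the eigenvectors of $X^*$ and $S^*$, respectively, with eigenvalues at least $1/\chi$. Let $\mathcal K$ be the whole space.

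(b) Take $Q_2=I$, and let $(X,S)=(X(\mu),S(\mu))$. By Lemma 1(a) and (1),
$$\|\mathcal J(X-X^*,S-S^*)\|^2\le\|X\|_2\|S^*\|_2\langle X,S^*\rangle+\|X^*\|_2\|S\|_2\langle X^*,S\rangle\le2n^3R^2\mu.$$
Hence (5) holds when $\mathcal K$ is $(X^*,S^*)$ plus the span of the right singular vectors with singular values below $1/\chi$.

(c) Let $X_0:=X(\mu_0)$, and use the optimal solution given by (2). By Lemma 1(a), $v^TX_0v\ge\sigma\|v\|^2/n$ on a subspace of dimension $n_{\mathcal B}$. On that subspace, $v^TX^*v\ge\frac12v^TX_0v$. Thus $X_0^{-1/2}X^*X_0^{-1/2}$ has $n_{\mathcal B}$ eigenvalues that are at least $1/2$. The dual side is analogous. In the $(X_0^{1/2},\mu_0)$-rescaled problem the initial pair is $(I,I)$, so the construction in (a) works with $\kappa=2$ and $r=n_{\mathcal T}$. □

## 3 A rounding procedure for central solutions

The procedure looks for a triangular change of variables that, together with a reduction of $\mu$, leaves the rescaled problem almost unchanged. This is a linear least squares problem, and a small residual permits a long step. We show that the residual is small outside a limited number of intervals of $\log(1/\mu)$. A spectral truncation then completes the rounding.

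### 3.1 Least squares problem

Let $\mathbb E:=\mathbb S^n\times\mathbb S^n\times\mathbb R$, with its standard orthonormal coordinates and dimension $\bar n:=n^2+n+1$. The homogenized linear constraints define the subspace
$$\mathcal M:=\{(X,S,\theta)\in\mathbb E\mid\mathcal AX=\theta b,\ S-\theta C\in\mathcal L^\perp\}.$$
Define linear operators on $\mathbb E$ by
$$\begin{aligned}\Gamma(g,\mu)(X,S,\theta)&:=(g^{-1}Xg^{-T},\ \mu^{-1}g^TSg,\ \theta),\\ W(B,\beta)(X,S,\theta)&:=(-BX-XB^T,\ B^TS+SB+\beta S,\ 0).\end{aligned}$$
The subspace of the $(g,\mu)$-rescaled problem is $\mathcal M(g,\mu):=\Gamma(g,\mu)\mathcal M$. Direct computation gives
$$\begin{gathered}\Gamma(gh,\mu\mu')=\Gamma(h,\mu')\Gamma(g,\mu),\qquad\Gamma(e^{sB},e^{-s})=e^{sW(B,1)},\\ \Gamma(h,\mu)W(B,\beta)\Gamma(h,\mu)^{-1}=W(h^{-1}Bh,\beta).\end{gathered}\tag{6}$$

For any $X\succ0$, feasible or not, let $G$ be its lower triangular Cholesky factor. Let $\Pi=\Pi(X,\mu)$ be the orthogonal projector onto $\mathcal M(G,\mu)$. The least squares problem is
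$$\nu(X,\mu):=\min_{B\text{ lower triangular}}\varphi_{X,\mu}(B,1),\qquad\varphi_{X,\mu}(B,\beta):=\|(I-\Pi)W(B,\beta)\Pi\|.\tag{7}$$

**Lemma 3.** *(a) If $X$ and $X'$ are $K$-close, then $\nu(X',\mu)\le K^2\nu(X,\mu)$.*

*(b) The function $\varphi_{X,\mu}(B,1)^2$ is a strictly convex quadratic on the lower triangular matrices. If $(X,y,S)$ is $\mu$-centered, its minimizer satisfies $\|B\|\le324n^5$.*

*Proof.* The matrix $h:=G^{-1}G'$ is lower triangular, with $\|h^{\pm1}\|_2\le\sqrt K$. The operator $\Gamma:=\Gamma(h,1)$ maps the range of $\Pi$ onto the range of $\Pi'$, and $\|\Gamma^{\pm1}\|_2\le K$. By (6),
$$(I-\Pi')W(h^{-1}Bh,\beta)\Pi'=(I-\Pi')\,\Gamma\,(I-\Pi)W(B,\beta)\Pi\,\Gamma^{-1}\Pi'.$$
Therefore
$$\varphi_{X',\mu}(h^{-1}Bh,\beta)\le K^2\varphi_{X,\mu}(B,\beta),\tag{8}$$
which proves (a).

For (b), first let $X=X(\mu)$, so that $\iota:=(I,I,1)\in\mathcal M(G,\mu)$. Put
$$\Sigma:=B+B^T,\qquad u:=W(B,0)\iota=(-\Sigma,\Sigma,0),\qquad v:=(I-\Pi)u.$$
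If $v_0$ is the last coordinate of $v$, then $u-v+v_0\iota$ lies in $\mathcal M(G,\mu)$ and has last coordinate zero. Such vectors form $\bar{\mathcal L}\times\bar{\mathcal L}^\perp\times\{0\}$, where $\bar{\mathcal L}:=G^{-1}\mathcal LG^{-T}$. The distance from $u$ to this subspace equals $\|\Sigma\|$. Since $B$ is triangular,
$$\|B\|\le\|\Sigma\|\le(1+\|\iota\|)\|v\|\le(1+\|\iota\|)\|\iota\|\,\varphi_{X,\mu}(B,0)\le6n\,\varphi_{X,\mu}(B,0).$$

If $X$ is only $K$-close to $X(\mu)$, then (8) gives $\|B\|\le6nK^3\varphi_{X,\mu}(B,0)$. This proves strict convexity for every $X\succ0$. The minimizer satisfies
$$\varphi_{X,\mu}(B,0)\le\varphi_{X,\mu}(B,1)+\varphi_{X,\mu}(0,1)\le2\varphi_{X,\mu}(0,1)\le2n.$$
For a centered solution we may take $K=3n$, which gives the stated bound. □

Let $(X,y,S)$ be $\mu$-centered, and let $B$ solve (7) with residual $\nu$. Put $\delta_0:=1/(1000n)$, and let $\omega$ be the least power of two with $\omega\ge2\|B\|+1$. A *long step of length $s\ge1$* consists of the following computations.

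1. Compute $E:=(I+sB/p)^p$ by repeated squaring, where $p$ is the least power of two with $p\ge2s^2\omega^2/\delta_0$.
2. Project $\zeta:=\Gamma(G,\mu)(X,S,1)$ orthogonally onto $\mathcal M(GE,\mu e^{-s})$, and divide the result by its last coordinate.
3. Apply $\Gamma(GE,\mu e^{-s})^{-1}$ and take a Newton step at $\mu e^{-s}$.

**Lemma 4.** *If $\nu e^{2\omega s}\le\delta_0$, then the long step yields a $\mu e^{-s}$-centered solution.*

*Proof.* We have $\zeta=(I,\bar S,1)$ with $\|\bar S-I\|\le1/4$, so $\|\zeta\|\le2\sqrt n$. Let $W:=W(B,1)$, for which $\|W\|_2\le\omega$, and put $\zeta(t):=e^{tW}e^{-t\Pi W\Pi}\zeta$. The vector $e^{-t\Pi W\Pi}\zeta$ stays in the range of $\Pi$. Hence $\zeta(s)\in\mathcal M(Ge^{sB},\mu e^{-s})$ by (6), and
$$\zeta'(t)=e^{tW}(I-\Pi)W\Pi\,e^{-t\Pi W\Pi}\zeta.$$
Integration gives $\|\zeta(s)-\zeta\|\le\nu e^{2\omega s}\|\zeta\|/(2\omega)\le\delta_0\|\zeta\|/2$.

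Next, $E=e^{sB}e^Z$, where $Z:=p\log(I+sB/p)-sB$ satisfies $\|Z\|_2\le s^2\|B\|^2/p\le\delta_0/8$. Thus $\|\Gamma(e^Z,1)-I\|_2\le\delta_0/2$. The vector $\Gamma(e^Z,1)\zeta(s)$ lies in $\mathcal M(GE,\mu e^{-s})$ and is within $a:=3\sqrt n\,\delta_0$ of $\zeta$.

The projection of $\zeta$ is at least as close. After normalization it has the form $(X',S',1)$, and its distance from $\zeta$ is at most $a(1+\|\zeta\|)/(1-a)\le1/100$. So $(X',S')$ is strictly feasible for the rescaled problem. Its proximity is at most $\|X'\|_2\|S'-I\|+\|X'-I\|<1/2$, and Lemma 1(c) applies. □

### 3.2 A rational model of the central path

Fix an admissible pair $(q,\kappa)$. For numbers or positive semidefinite matrices, $a\lesssim b$ means that $a$ is at most $(n\kappa)^{O(1)}b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Until the end of the proof of Lemma 7, we work in the rescaled problem of Definition 1 and in the basis $Q$.

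**Lemma 5.** *For $\mu\le\mu_0$, the matrices $X=X(\mu)$ and $S=S(\mu)$ satisfy*
$$X\asymp\operatorname{diag}(I,X_{22},\mu I),\qquad X_{22}\asymp\mu S_{22}^{-1}.$$

*Proof.* Lemma 1(a) gives $\|X\|,\|S\|\lesssim1$. By (1) and (4), $\operatorname{tr}X_{33}+\operatorname{tr}S_{11}\le\kappa n\mu$. Positive semidefiniteness then gives $\|X_{13}\|^2,\|S_{13}\|^2\lesssim\mu$.

Put $a_{ij}:=\operatorname{tr}(X_{ij}S_{ji})=a_{ji}$. We have just shown that $|a_{11}|,|a_{33}|,|a_{13}|\lesssim\mu$. The traces of the diagonal blocks of $XS=\mu I$ give $|a_{i1}+a_{i2}+a_{i3}|\le n\mu$ for each $i$. The cases $i=1,3$ yield $|a_{12}|,|a_{23}|\lesssim\mu$, and then $i=2$ yields $a_{22}\lesssim\mu$. Hence $X_{22}\lesssim\mu S_{22}^{-1}$.

A positive semidefinite matrix with three diagonal blocks is at most three times its block diagonal part. Therefore $X\lesssim\operatorname{diag}(I,X_{22},\mu I)$ and $S\lesssim\operatorname{diag}(\mu I,S_{22},I)$. Inverting the second inequality gives
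$$\operatorname{diag}(I,\mu S_{22}^{-1},\mu I)\lesssim X\lesssim\operatorname{diag}(I,X_{22},\mu I)\lesssim\operatorname{diag}(I,\mu S_{22}^{-1},\mu I).$$
Both claims follow. □

Condition (5) describes the middle blocks only up to an additive error of order $\sqrt\mu$, which can far exceed their smallest eigenvalues. The next lemma nevertheless recovers $X_{22}$ up to a multiplicative factor, by a rational formula.

**Lemma 6.** *Let $U,V\succ0$ have order at most $n$, with $V\asymp U^{-1}$. Let $E,F\succeq0$ satisfy $\|E\|,\|F\|\lesssim1$. Put $H:=U+V+E+F$, and let the symmetric matrix $Y$ solve $HY+YH=2(U+E)$. Then*
$$YHY+H^{-1}\asymp U.$$

*Proof.* Let $H_0:=U+U^{-1}\succeq2I$, so that $H\asymp H_0$. Let $J$ be the spectral projector of $U$ for the eigenvalues that are at least 1. The matrix $\Delta:=Y-J$ satisfies $H\Delta+\Delta H=M+M^T$, where
$$M=M'+M'',\qquad M':=U(I-J)-VJ,\qquad M'':=E(I-J)-FJ.$$
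Clearly $\|M''\|\lesssim1$. For $M'$ we use
$$\|H^{-1/2}U^{1/2}\|_2,\ \|H^{-1/2}V^{1/2}\|_2\le1,\qquad\|V^{1/2}U^{1/2}\|_2,\ \|H_0^{-1/2}H^{1/2}\|_2\lesssim1,$$
$$\|U^{1/2}(I-J)H_0^{1/2}\|_2,\ \|U^{-1/2}JH_0^{1/2}\|_2\le\sqrt2.$$
Together these give $\|H^{-1/2}M'H^{1/2}\|\lesssim1$.

In an orthonormal eigenbasis of $H$, with eigenvalues $h_i$,
$$(H^{1/2}\Delta H^{1/2})_{ij}=\frac{\sqrt{h_ih_j}}{h_i+h_j}\,(M_{ij}+M_{ji}).$$
The fraction is at most $\min\{\sqrt{h_j/h_i},\sqrt{h_i/h_j}\}\le1$. The two bounds on $M'$ and $M''$ thus imply $\|H^{1/2}\Delta H^{1/2}\|\lesssim1$. Equivalently, $\|H^{1/2}(Y-J)x\|\lesssim\|H^{-1/2}x\|$ for every $x$. The triangle inequality, applied in both directions, gives
$$YHY+H^{-1}\asymp JHJ+H^{-1}\asymp JH_0J+H_0^{-1}.$$
In an eigenbasis of $U$, the last matrix is seen to lie between $U/2$ and $3U$. □

Given an open set $\Omega\subset\mathbb R^q\times(0,\infty)$, call a function *regular* if it is a quotient of polynomials of degree $n^{O(1)}$ whose denominator has no zero in $\Omega$. For matrices of order $n^{O(1)}$, a bounded number of sums, products, minors, and inversions preserves regularity of the entries, provided the inverses exist throughout $\Omega$.

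**Lemma 7.** *There are an open set $\Omega\subset\mathbb R^q\times(0,\infty)$, a positive definite matrix function $\hat X(w,z)$ on $\Omega$ with regular entries, and $K=(n\kappa)^{O(1)}$ with the following properties.*

*(a) For every $\mu\le\mu_0$, the matrix $X(\mu)$ is $K$-close to $\hat X(w,\sqrt\mu)$ for some $(w,\sqrt\mu)\in\Omega$.*

*(b) Some polynomial $F_0$ of degree at most $n+1$ has no zero in $\Omega$ and vanishes on its boundary.*

*Proof.* Parametrize $\mathcal K$ by an affine map $w\mapsto(\bar X(w),\bar S(w))$ on $\mathbb R^q$. Put
$$H(w,z):=\frac{\bar X(w)+\bar S(w)}z+2\kappa I,\qquad\Omega:=\{(w,z)\mid z>0,\ H(w,z)\succ0\}.$$
Then (b) holds with $F_0:=z\det(zH)$. On $\Omega$, let $Y$ solve $HY+YH=2(\bar X(w)/z+\kappa I)$, and define
$$\hat X(w,z):=\operatorname{diag}\big(I,\ z(YHY+H^{-1}),\ z^2I\big).$$
This matrix is positive definite, and its entries are regular by Cramer's rule.

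Given $\mu\le\mu_0$, let $z=\sqrt\mu$ and choose $w$ according to (5). Put
$$U:=\frac{X_{22}(\mu)}z,\qquad V:=\frac{S_{22}(\mu)}z,\qquad E:=\frac{\bar X(w)}z+\kappa I-U,\qquad F:=\frac{\bar S(w)}z+\kappa I-V.$$
Then $0\preceq E,F\preceq2\kappa I$, so $(w,z)\in\Omega$. Lemma 5 gives $V\asymp U^{-1}$, and Lemmas 5 and 6 give $\hat X(w,z)\asymp X(\mu)$.

Returning to the original problem applies a fixed congruence to $\hat X$ and multiplies $z$ by a constant. This preserves all the claims. □

### 3.3 Bounds for the residual

We use Schottky's theorem [7, Chapter XII] in the following form. If $f$ is holomorphic on a disc, omits the values 2 and 3, and has modulus at most 1 at the center, then $|f|\le C_1$ on the concentric disc of half the radius. Here $C_1\ge1$ is an absolute constant.

**Lemma 8.** *Let $P(\mu,f)$ be a nonzero complex polynomial of degree at most $D$. There is a set $\Theta$ of at most $5D^2$ real numbers with the following property. Suppose that $f$ is analytic near $t\in\mathbb R$, that $P(e^{-u},f(u))=0$ for all $u$ near $t$, and that $|f(t)|\le1$. If $16D\le\ell\le\operatorname{dist}(t,\Theta)$, then*
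$$|f'(t)|\le3C_1e^{-\ell/(4D)}.$$

*Proof.* Make $P$ squarefree, and delete the factors that depend only on $\mu$, as well as the factors $f-2$ and $f-3$. Every function in the statement still satisfies the equation. Let $\Theta$ consist of the numbers $-\log|\mu|$, where $\mu\ne0$ is a complex root of $P(\cdot,2)$, of $P(\cdot,3)$, or of the leading coefficient or discriminant of $P$ with respect to $f$. There are at most $5D^2$ of them.

The function $f$ continues holomorphically to the strip $|\operatorname{Re}u-t|<\ell$, where it omits 2 and 3. Its translates by multiples of $2\pi i$ solve the same equation, which has at most $D$ branches. Hence $f$ has period $2\pi i\rho$ for some integer $1\le\rho\le D$.

By Schottky's theorem, $|f|\le C_1$ on the disc of radius $\ell/2$ about $t$. This disc contains the rectangle $|\operatorname{Re}u-t|\le\ell/4$, $|\operatorname{Im}u|\le\pi\rho$. Laurent expansion and Cauchy's estimates give
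$$f(u)=\sum_{j\in\mathbb Z}f_je^{j(u-t)/\rho},\qquad|f_j|\le C_1x^{|j|},\qquad x:=e^{-\ell/(4\rho)}\le e^{-4}.$$
Thus $|f'(t)|\le2C_1\sum_{j\ge1}jx^j\le3C_1x$. □

**Lemma 9.** *There is $d=n^{O(q+1)}$ such that, for every $0<\eta\le1/2$, the set*
$$\mathcal E_\eta:=\big\{\log(1/z^2)\ \big|\ (w,z)\in\Omega,\ \nu(\hat X(w,z),z^2)>\eta\big\}$$
*is covered by at most $d$ intervals of length $d\log(1/\eta)$.*

*Proof.* By adding a dummy variable if necessary, assume $q\ge1$.

We first show that $\nu^2$ and the squared entries of $\Pi$, evaluated at $(\hat X(w,z),z^2)$, are regular. Write the Cholesky factor as $G=G_1\Delta^{1/2}$, with $G_1$ unit lower triangular and $\Delta$ diagonal. Both have regular entries, since these are quotients of minors. By (6),
$$\Gamma:=\Gamma(G,z^2)=\Gamma_2\Gamma_1,\qquad\Gamma_1:=\Gamma(G_1,1),\qquad\Gamma_2:=\Gamma(\Delta^{1/2},z^2).$$
Here $\Gamma_1$ is regular, and $\Gamma_2$ is diagonal with regular square. So $N:=\Gamma^T\Gamma$ is regular. If the columns of $V$ form a basis of $\mathcal M$, then
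$$\Pi=\Gamma_2\big[\Gamma_1V(V^TNV)^{-1}V^T\Gamma_1^T\big]\Gamma_2.$$
Thus the squared entries of $\Pi$ are regular, and so is $\Pi_0:=\Gamma^{-1}\Pi\Gamma=V(V^TNV)^{-1}V^TN$. In the lower triangular variable $\Xi:=GBG^{-1}$, the squared objective of (7) equals
$$\operatorname{tr}(Z^TNZN^{-1}),\qquad Z:=(I-\Pi_0)W(\Xi,1)\Pi_0.$$
This quadratic has regular coefficients and is strictly convex by Lemma 3(b). Its minimum is therefore regular, say $\nu^2=F_1/F_2$.

Next we construct an algebraic curve that meets every nonempty fiber of the open set $\mathcal S:=\{(w,z)\in\Omega\mid\nu>\eta\}$. The polynomial $F:=F_0(F_1-\eta^2F_2)$ has no zero in $\mathcal S$ and vanishes on its boundary. By Sard's theorem, choose a regular value $a\in\mathbb R^q$ of the map
$$\mathcal S\ni(w,z)\mapsto\nabla_w\big(F^{-2}+\|w\|^2\big).$$
Its preimage $\mathcal C$ is a real analytic curve. On each nonempty fiber $\{w\mid(w,z)\in\mathcal S\}$, the function $F^{-2}+\|w\|^2-a^Tw$ tends to infinity at the boundary and as $\|w\|\to\infty$. It therefore has a minimizer, and this minimizer lies on $\mathcal C$.

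Fix an entry $f$ of $\Pi$, and write $f^2=F_3/F_4$ as a regular quotient. The points of $\mathcal C$ lift to solutions $(w,z,\mu,v)$ of
$$F^3(2w-a)=2\nabla_wF,\qquad\mu=z^2,\qquad F_4v=F_3.$$
These are $q+2$ equations of degree $n^{O(1)}$ in $q+3$ unknowns, and their Jacobian has full rank at the lifted points. Those points thus lie on one-dimensional components of the complex solution set. By Bézout's inequality [10], the degrees of these components sum to at most the product of the degrees of the equations, which is $n^{O(q+1)}$.

Project the components onto the $(\mu,v)$-plane and substitute $v=f^2$. This gives a nonzero polynomial $P_f$ of degree at most $D=n^{O(q+1)}$ with $P_f(z^2,f)=0$ on $\mathcal C$. Let $\Theta$ be the union of the sets that Lemma 8 assigns to these $\bar n^2$ polynomials.

Finally, let $t\in\mathcal E_\eta$ be a regular value of the function $\log(1/z^2)$ on $\mathcal C$. This function is then a local parameter at a point of $\mathcal C$ above $t$. Differentiating along $\mathcal C$ and using (6), we get $\dot\Gamma=W\Gamma$ with $W:=W(G^{-1}\dot G,1)$. Consequently,
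$$\dot\Pi=(I-\Pi)W\Pi+\Pi W^T(I-\Pi).$$
The two terms are orthogonal, and $G^{-1}\dot G$ is lower triangular. Hence $\|\dot\Pi\|\ge\nu>\eta$, and some entry of $\Pi$ has $|f'(t)|>\eta/\bar n$. All entries of an orthogonal projector have modulus at most 1, so Lemma 8 implies
$$\operatorname{dist}(t,\Theta)\le16D+4D\log(3C_1\bar n/\eta).$$
The set $\mathcal E_\eta$ is open and regular values are dense, so this bound holds on all of $\mathcal E_\eta$. Since $|\Theta|\le5\bar n^2D^2$, the lemma follows. □

### 3.4 Cone feasibility

The last step is a spectral truncation. Given $(X,y,S)$, take a spectral decomposition $X-S=\sum_i\lambda_iv_iv_i^T$ and define
$$\tilde X:=\sum_{\lambda_i>\epsilon}\lambda_iv_iv_i^T,\qquad\tilde y:=y,\qquad\tilde S:=\sum_{\lambda_i<-\epsilon}|\lambda_i|v_iv_i^T.\tag{9}$$

**Lemma 10.** *Let $(X,y,S)$ be $\mu$-centered with $2n\mu\le1$, and put $\delta:=c(2n\mu)^\gamma$. Suppose that $4\delta\le\epsilon\le\sigma/(8n)$. Then $\tilde X,\tilde S\succeq0$, $\tilde X\tilde S=0$, and their ranks are $n_{\mathcal B}$ and $n_{\mathcal N}$. Each component of $(\tilde X,\tilde y,\tilde S)$ is within $4\delta$ of the corresponding component of one maximally complementary optimal solution.*

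*Proof.* Semidefiniteness and complementarity hold by construction. By (2), some optimal $(X^*,y^*,S^*)$ is within $\delta$ of $(X,y,S)$ in each component. Lemma 1(b) gives $\lambda_{[n_{\mathcal B}]}(X)\ge\sigma/(2n)\ge4\epsilon$, so $\lambda_{[n_{\mathcal B}]}(X^*)>3\epsilon$. Likewise $\lambda_{[n_{\mathcal N}]}(S^*)>3\epsilon$. Hence this optimal solution is maximally complementary.

The matrices $X-S$ and $X^*-S^*$ differ by at most $2\delta\le\epsilon/2$. So $X-S$ has exactly $n_{\mathcal B}$ eigenvalues above $\epsilon$ and exactly $n_{\mathcal N}$ below $-\epsilon$. By the Hoffman–Wielandt inequality, the squares of its remaining eigenvalues sum to at most $4\delta^2$.

Projection onto the positive semidefinite cone is nonexpansive, so the positive part of $X-S$ is within $2\delta$ of $X^*$. Thus $\|\tilde X-X^*\|\le4\delta$. The argument for $\tilde S$ is the same. □

### 3.5 Rounding procedure

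The procedure uses neither $q$ nor $\kappa$, and it never constructs the model of Section 3.2.

---

**Algorithm 1** Rounding from an arbitrary central solution

**Parameters**
- A tolerance $0<\epsilon\le1/4$, and the target $\mu_1:=\epsilon^{2^{n+1}}/(2n)$.

**Input**
- A $\mu_0$-centered solution, for any $\mu_0>0$. Set $\mu:=\mu_0$.

**While** $\mu>\mu_1$
- Solve (7) to obtain $B$, $\nu$, and $\omega$.
- Find the largest $s\in\{1,2,4,\dots\}$ with $\nu e^{2\omega s}\le\delta_0$ and $\mu e^{-s}\ge\mu_1$.
- If such an $s$ exists, take a long step of length $s$. Otherwise take a short step.

**Return** $(\tilde X,\tilde y,\tilde S)$ from (9).

---

**Theorem 2.** *Assume that the $A^i$ are linearly independent and that the interior point condition holds. Let $\mu_0>0$ be arbitrary, and let*
$$0<\epsilon\le\epsilon_0:=\min\Big\{\frac\sigma{8n},\frac1{4c}\Big\},\qquad\Lambda:=\log\log\frac{4+\mu_0}\epsilon.$$
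*Then Algorithm 1 returns $\tilde X,\tilde S\succeq0$ with $\tilde X\tilde S=0$, $\operatorname{rank}\tilde X=n_{\mathcal B}$, and $\operatorname{rank}\tilde S=n_{\mathcal N}$. For some maximally complementary optimal solution,*
$$\max\{\|\tilde X-X^*\|,\|\tilde y-y^*\|,\|\tilde S-S^*\|\}\le\epsilon.$$
*The primal and dual infeasibilities are at most $\|\mathcal A\|_2\,\epsilon$ and $2\epsilon$, respectively. For every pair $(q,\kappa)$ that is admissible at $\mu_0$, the number of iterations is at most*
$$n^{O(q+1)}(\log\kappa+\Lambda),$$
*and each iteration solves at most three linear least squares problems.*

*Proof.* By Lemmas 1(c) and 4, all iterates are centered. At termination $4c(2n\mu)^\gamma\le4c\epsilon^2\le\epsilon$, because $\gamma\ge2^{-n}$. Lemma 10 gives the ranks and the distance bound, and hence the primal infeasibility. The dual infeasibility equals $\|\tilde S-S\|\le5\delta\le2\epsilon$.

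To count iterations, let $t:=\log(1/\mu)$, $t_1:=\log(1/\mu_1)$, and $T:=\max\{0,\log(\mu_0/\mu_1)\}$. Then $\log(2+T)=O(n+\Lambda)$. By Lemma 3(b), $\omega\le\bar\omega=O(n^5)$ at every iterate. For $j\ge0$, define
$$\eta_j:=\delta_0(3nK)^{-2}e^{-4\bar\omega2^j},$$
with $K$ from Lemma 7. Then $\log(1/\eta_j)=O(\log\kappa+n^52^j)$.

Every iterate $X$ is $3nK$-close to some $\hat X(w,\sqrt\mu)$. By Lemma 3(a),
$$\nu(X,\mu)>\delta_0e^{-4\bar\omega2^j}\quad\Longrightarrow\quad t\in\mathcal E_{\eta_j}.\tag{10}$$

Consider a long step of length $2^j$. By maximality, either $t_1-t<2^{j+1}$ or the premise of (10) holds. The first alternative occurs at most once for each $j$, since afterwards $t_1-t<2^j$. The starting values of $t$ for steps of length $2^j$ are at least $2^j$ apart. By Lemma 9, the number of these steps is at most
$$1+d\big(1+2^{-j}d\log(1/\eta_j)\big)\le n^{O(q+1)}\big(1+2^{-j}\log\kappa\big).$$
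Summing over $j\le\log_2(2+T)$ gives the claimed bound for the long steps.

At a short step, either $t_1-t<1$ or the premise of (10) holds with $j=0$. Each short step advances $t$ by at least $1/(6\sqrt n)$. So Lemma 9 bounds their number by $n^{O(q+1)}\log\kappa$. □

**Remark 1.** The search for $s$ and the computation of $E$ need $O(\log n+\log(2+T))$ squarings per iteration. The algorithm thus uses $n^{O(q+1)}(\log\kappa+\Lambda)\Lambda$ operations and one spectral decomposition. It never takes more than $6\sqrt n\,T+1$ iterations, which is the bound for short steps alone.

Lemma 2 makes the iteration bound explicit.

**Corollary 1.** *Under the assumptions of Theorem 2, the number of iterations satisfies each of the following bounds.*

*(a) It is at most $n^{O(n_{\mathcal T}^2+1)}\log\log(4/\epsilon)$ if $n\mu_0\le1$ and $c(n\mu_0)^\gamma\le\sigma/(2n)$. For $n\ge4$, these conditions follow from (3).*

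*(b) It is at most $n^{O(r^2+1)}(\log(R\chi)+\Lambda)$ if, for some optimal solution and some $\chi\ge1$, at most $r$ eigenvalues of $X^*+S^*$ lie below $1/\chi$. One may always take $r=n_{\mathcal T}$ and $\chi=\max\{1,1/\sigma\}$.*

*(c) It is at most $n^{O(k+1)}(\log(R\chi)+\Lambda)$ if, for some optimal solution and some $\chi\ge1$, at most $k$ singular values of $\mathcal J$ lie below $1/\chi$.*

For rational data, a valid tolerance can be chosen without knowing $\sigma$, $c$, or $\gamma$.

**Corollary 2.** *Suppose in addition that the data are rational with bit size at most $L\ge2$, and that a $\mu_0$-centered solution with $\mu_0\le2^L$ is given. Then $n_{\mathcal B}$, $n_{\mathcal T}$, and $n_{\mathcal N}$ can be computed exactly with*
$$n^{O(q+1)}(\log\kappa+\log L)\log L$$
*operations, for every admissible pair $(q,\kappa)$.*

*Proof.* Take $\gamma=2^{-n}$. Express semidefiniteness by factorizations, and raise (2) to the power $2^n$. The half-line of valid constants $c$ is then defined by a formula with two quantifier blocks, $O(n^2)$ variables, degree $2^{O(n)}$, and bit size $L2^{O(n)}$. The two terms in the definition of $\sigma$ are endpoints of intervals defined by formulas within the same bounds.

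For one free variable and two blocks of $v$ variables, quantifier elimination on polynomials of degree $D$ multiplies the bit size by at most $D^{O(v^2)}$ [5, Theorem 14.16]. So $\sigma$ and the least valid $c$ are roots of nonzero integer polynomials of bit size $L2^{n^{O(1)}}$. Cauchy's root bound gives $\epsilon_0\ge2^{-L2^{n^{O(1)}}}$.

A tolerance below this bound is obtained by repeated squaring, with $\Lambda\le n^{O(1)}+O(\log L)$. The ranks in (9) follow from the inertia of $X-S\mp\epsilon I$, which symmetric elimination computes. Remark 1 completes the proof. □

## 4 A rounding procedure for approximate solutions

For $\tau\ge1$, let $\mathcal W(\tau)$ be the set of strictly feasible solutions with $\lambda_{\max}(XS)\le\tau\lambda_{\min}(XS)$. This is the neighborhood used in [17].

**Corollary 3.** *Theorem 2 holds for any starting point in $\mathcal W(\tau)$, with $\mu_0:=\langle X,S\rangle/n$, after $O(1+n\log\tau)$ damped Newton steps.*

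*Proof.* On the primal feasible set, $\psi(X'):=\langle S,X'\rangle/\mu_0-\log\det X'$ is self-concordant. Its minimizer over all positive definite matrices is $\mu_0S^{-1}$. Hence
$$\psi(X)-\min\psi\le-\log\det(XS/\mu_0)\le n\log\tau.$$
While the Newton decrement exceeds $1/4$, a damped Newton step decreases $\psi$ by an absolute constant [18]. The decrement at $X'$ is the minimum of $\|\mu_0^{-1}X'^{1/2}S'X'^{1/2}-I\|$ over $S'\in C+\mathcal L^\perp$. Once it is at most $1/4$, the minimizing $S'$ gives a $\mu_0$-centered solution. □

The next example shows an exponential gain over Theorem 1, when its input is produced by any IPM that moves along line segments in $\mathcal W(\tau)$ with $\log\tau=n^{O(1)}$.

**Example 1.** Fix $x_0=1/2$, and consider the following problem in dual form, with $n=2k+4$:
$$\min\ w+\sum_{j=1}^kx_j\quad\text{s.t.}\quad\begin{pmatrix}1&x_{j-1}\\x_{j-1}&x_j\end{pmatrix}\succeq0\ \ (1\le j\le k),\quad x_k\ge0,\quad\begin{pmatrix}1&v\\v&w\end{pmatrix}\succeq0,\quad v\ge0.$$
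Its unique solution is $x_j=2^{-2^j}$, $v=w=0$. The multiplier of the $j$th block is $a_j(-x_{j-1},1)^T(-x_{j-1},1)$, where $a_k=1$ and $a_j=1+2x_ja_{j+1}$. The block containing $w$ has multiplier $\operatorname{diag}(0,1)$, and both scalar multipliers vanish. Thus $n_{\mathcal T}=1$ and $\sigma\le2^{-2^k}$, and only two eigenvalues of $X^*+S^*$ lie below 1.

The point $x_j=v=w=1/2$ is strictly feasible. Strictly feasible multipliers, in the order of the constraints, are
$$I,\ \dots,\ I,\qquad\operatorname{diag}(1,\tfrac12),\qquad\tfrac12,\qquad\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},\qquad1.$$
All eigenvalues of this pair lie between two positive absolute constants, so (1) gives $R=O(n)$ at $\mu_0=1$. By Lemma 2(a) with $r=2$, Algorithm 1 with the tolerance of Corollary 2 takes $n^{O(1)}$ iterations.

Now consider a point of $\mathcal W(\tau)$, and let $\mu=\langle X,S\rangle/n$. Identity (1) gives $X\preceq2nX(\mu)$ and $S\preceq2nS(\mu)$. Hence $S\succeq(\mu/\tau)X^{-1}\succeq S(\mu)/(2n\tau)$. On the central path $v=\sqrt{\mu/2}$, so
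$$\frac{\sqrt{\mu/2}}{2n\tau}\le v\le2n\sqrt{\mu/2}.$$
Both $v$ and $\mu$ are affine along a segment in $\mathcal W(\tau)$. If $\mu$ has end values $\mu''<\mu'$, then $v\le4n\sqrt{\mu''/2}$ at the point where $\mu=\sqrt{\mu'\mu''}$. The lower bound on $v$ then forces $\mu'/\mu''\le(8n^2\tau)^4$. Since (3) requires $\mu<\sigma^2$, reaching that threshold from $\mu_0=1$ takes $\Omega(2^k/\log(n\tau))$ segments.

## 5 Concluding remarks

Under linear independence and the interior point condition, any central solution can be rounded to a complementary pair with the ranks of the optimal partition, within any distance $\epsilon\le\epsilon_0$ of a maximally complementary optimal solution. When the number $q$ of degenerate directions is fixed, the cost is polynomial in $n$, $\log\kappa$, and $\Lambda$. The exponent of the error bound does not appear in the cost, and its constant enters only through the requirement $\epsilon\le\epsilon_0$.

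The result has three limitations. The bound is exponential in $q$, so it is not polynomial for general SDO. It counts real operations, and the iterates may have exponentially many digits. For arbitrary real data, we give no test for whether $\epsilon\le\epsilon_0$. It remains open whether the factor $n^{O(q+1)}$ can be replaced by $f(q)\,n^{O(1)}$ for some function $f$.
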